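# Limits of Active Nearest-Neighbor Compression in Metric and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sample of size $m$ has margin $t$ after a few deletions. For any $\beta<1$, a passive learner can compress it to prototypes that cover the remaining points at radius $\beta t$. We study how many labels an active learner needs to match the resulting error bound $G$. The learner of Kontorovich, Sabato and Urner works at radius $t/2$ and uses $\tilde O(1/G+mG)$ labels. We show that this radius cannot be increased in general metric spaces: any larger ratio requires $\Omega(m/\log^2 m)$ labels. In Hilbert space the critical ratio is $1/\sqrt2$. There, the best exponent $e$ in a label bound $\tilde O(1/G+(mG)^e)$ jumps from $1$ to exactly $2$, and it grows as $\Theta((1-\beta)^{-2})$ when $\beta\to1$. At the critical ratio itself, $\Omega(m/\log^2m)$ labels are needed once $G\ge m^{-1/\lceil\log_2\log_2 m\rceil}$.

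## 1. Introduction

A margin allows a nearest-neighbor classifier to be stored in few prototypes, and a classifier with few prototypes generalizes well. Suppose that deleting $k$ of the $m$ sample points leaves no two differently labeled points closer than $t$. Suppose also that $N$ of the remaining points cover the rest at radius $\beta t$, with $\beta<1$. The nearest-neighbor rule on these $N$ points then has error $O(G)$, where $G=(k+N\ln m)/m$ (Gottlieb et al., 2014, 2017). A passive learner should take $\beta$ close to $1$, since a larger radius needs fewer prototypes.

Kontorovich, Sabato and Urner (2018), henceforth KSU, obtained a guarantee of this type with an active learner, MARMANN, which requests only $\tilde O(1/G+mG)$ labels. MARMANN uses radius $t/2$, so that each Voronoi cell lies within the margin and can be labeled by a vote. In high dimension, halving the radius can increase the number of prototypes enormously. We ask how large $\beta$ can be before the label savings disappear.

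**Our contributions.** We find the critical ratio for general metric spaces and for Hilbert space.

- In general metric spaces it is $1/2$. From there on, active learning saves at most a factor $O(\log^2m)$, at essentially every error level. In spaces with doubling constant $\lambda$, the term $mG$ becomes $\min\{\lambda mG,m\}$, which is tight up to logarithmic factors.
- In Hilbert space it is $1/\sqrt2$. Below this ratio, $\tilde O(1/G+mG)$ labels suffice in any dimension. At this ratio, the level $G=m^{-1/2}$ requires $\tilde\Omega(m^{7/8})$ labels instead of $\tilde O(\sqrt m)$.
- In Hilbert space, $\tilde O(1/G+(mG)^e)$ labels suffice for every $\beta<1$, with a finite $e$. The best exponent is $2$ for $1/2\le\beta^2<5/9$. As $\beta\to1$, we determine it up to a factor of $4+o(1)$.

**Our approach.** Our hard samples consist of heavy, well separated *leaves* and light *hubs*, each of which covers many leaves. A few random leaves carry the opposite label, and an active learner must search for them. A passive learner sees these leaves, deletes the hubs near them, and uses other hubs as prototypes. The geometric task is to supply hubs that remain an efficient cover after the deletions. We do this with trees, and with restrictions of linear maps to hyperplanes. The Hilbert space upper bound rests on a converse: a hub can separate points of a ball only by confining one side to a smaller ball.

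**Paper structure.** Section 2 gives the setting and Section 3 states the results. Section 4 reduces the lower bounds to a geometric problem, which is solved in Section 5. Sections 6 and 7 prove the upper bounds. Section 8 lists open questions.

### 1.1 Related Work

Margin-based compression of nearest-neighbor rules is due to Gottlieb et al. (2014, 2017). Kontorovich et al. (2017) and Hanneke et al. (2021) studied the consistency of passive variants. To our knowledge, the only earlier lower bound for active learners that compete with these guarantees is $\tilde\Omega(mG)$ (KSU, Theorem 6).

Bressan et al. (2024) study active learning under a margin in the realizable case. Dasgupta and Freund (2023) give a neighborhood-based active learner for metric spaces. Bressan et al. (2026) use label queries to recover an adversarially attached part of a graph. These works do not compete with a cover of the denoised sample.

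Hiding rare labels among many candidates is a classical source of active lower bounds (Dasgupta, 2005; Hanneke and Yang, 2015). What is new here is that this can be done while the compression bound stays small. Our hub systems are in the spirit of superimposed codes (Kautz and Singleton, 1964), and one is built from the Hadamard code. The constant $1/\sqrt2$ is also the classical threshold for packing separated points into a Hilbert ball (Rankin, 1955). The idea of repeatedly removing dense caps and enclosing them in smaller balls comes from data-dependent hashing (Andoni and Razenshteyn, 2015).

### 1.2 A Remark on the Guarantee of MARMANN

The benchmark $G_{\min}$ of KSU is defined through a $t$-net of the sample, built by an arbitrary fixed procedure. MARMANN stores a $t/2$-net, and its analysis treats the two sizes as equal. For constant doubling dimension, the regime KSU have in mind, this affects only constants. Their Theorem 4, however, is stated with universal constants. In Section 5.2 we show that no algorithm satisfies that statement for all metric spaces and net procedures.

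## 2. Preliminaries

### 2.1 Setting and Notation

Let $(\mathcal X,\rho)$ be a metric space, $\mathcal Y$ a finite label set, and $\mathcal D$ a distribution on $\mathcal X\times\mathcal Y$. Let $S\sim\mathcal D^m$, where $m\ge\max(6,|\mathcal Y|)$. An active learner sees the unlabeled points of $S$, requests labels one at a time, and outputs a classifier $\hat h$. We write $\mathrm{err}(h,\mathcal D)$ and $\mathrm{err}(h,S)$ for the true and empirical errors. Sample points are counted with multiplicity. The notation $\tilde O,\tilde\Omega$ hides powers of $\ln m$.

Balls are closed. The doubling constant of $\mathcal X$ is the least $\lambda$ such that every ball is covered by $\lambda$ balls of half its radius.

### 2.2 Margins and Covers

**Definition 1.** Let $\beta\in(0,1)$. A *$\beta$-witness* for $S$ is a triple $(t,Z,P)$, with $t>0$, $Z\subseteq S$ and $\emptyset\ne P\subseteq S\setminus Z$, such that:

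1. differently labeled points of $S\setminus Z$ are at distance at least $t$;
2. every point of $S\setminus Z$ is within distance $\beta t$ of $P$.

The benchmark at ratio $\beta$ is
$$G_\beta(S):=\min_{(t,Z,P)}\frac{|Z|+|P|\ln m}{m}.$$

This quantity is non-increasing in $\beta$. The endpoint $\beta=1/2$ falls on the hard side of our threshold because the margin in item 1 is not strict.

### 2.3 Passive Compression

We use the following simplified form of the compression bound.

**Theorem 2 (KSU, Theorem 17).** There is a universal $c_0\ge1$ such that, with probability at least $1-m^{-2}$, every 1-nearest-neighbor rule $h$ on $N\ge1$ arbitrarily relabeled sample points satisfies
$$\mathrm{err}(h,\mathcal D)\le c_0\left(\mathrm{err}(h,S)+\frac{N\ln m}{m}\right).$$

Given a witness, the point of $P$ nearest to any $x\in S\setminus Z$ is at distance less than $t$, so it has the label of $x$. The nearest-neighbor rule on $P$ thus errs only on $Z$. Hence a learner that sees all $m$ labels attains error $c_0G_\beta(S)$, in every metric space and for every $\beta<1$.

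## 3. Main Results

Our lower bounds use two labels. They hold even if the learner knows the marginal distribution and the target error level. Fix $m$ and a competitive factor $C\ge1$.

**Definition 3.** The space $\mathcal X$ *requires $q$ labels at ratio $\beta$ and level $\gamma$* if the following holds. For every active learner there is a distribution on $\mathcal X\times\{0,1\}$, with Bayes error $\gamma/64$, such that with probability at least $3/4$:

1. $G_\beta(S)\le\gamma$, and
2. the learner requests at least $q$ labels or has $\mathrm{err}(\hat h,\mathcal D)>C\gamma$.

**Theorem 4 (Lower bound for metric spaces).** Let $\lambda\ge12$ and $10^4\ln^2(m)/m\le\gamma\le1/(16C)$. There is a finite metric space, with doubling constant at most $\lambda$, that requires
$$\Omega\left(\frac{\min\{\lambda m\gamma,\ m/C\}}{\ln^2m}\right)$$
labels at level $\gamma$ and every ratio $\beta\in[1/2,1)$.

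**Theorem 5 (Lower bound for Hilbert space at the critical ratio).** Let $d\ge2$ be an integer and $10^4\,4^d\ln(m)/m\le\gamma\le1/(32C)$. Then $\ell_2$ requires
$$\Omega\left(\min\left\{\frac{m\,\gamma^{2^{-d}}}{C\,2^d\ln m},\ \left(\frac{m\gamma}{2^d\ln m}\right)^{d/(d-1)}\right\}\right)$$
labels at level $\gamma$ and every ratio $\beta\in[1/\sqrt2,1)$.

The implied constants in both theorems are universal. For constant $C$, taking $d=2$ in Theorem 5 gives $\tilde\Omega((m\gamma)^2)$ for $\gamma\le m^{-4/7}$, and $\tilde\Omega(m^{7/8})$ for $\gamma=m^{-1/2}$. Taking $d=\lceil\log_2\log_2m\rceil$ gives $\Omega(m/\ln^2m)$ for $\gamma\ge m^{-1/d}$.

Larger ratios are governed by the sequence
$$\xi_1=1,\qquad \xi_{j+1}=\xi_j+1/\xi_j,$$
which begins $1,2,\frac52,\frac{29}{10}$. Let $J(z)$ be the largest $j$ with $\xi_j\le z$, and set $J(z)=1$ for $z<1$. Define
$$a_-(\beta):=J\left(\frac1{1-\beta^2}\right),\qquad a_+(\beta):=J\left(\frac{2\beta^2}{1-\beta^2}\right).$$

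**Theorem 6 (Lower bound for Hilbert space at larger ratios).** Let $\beta\in(0,1)$, $a=a_-(\beta)$ and $10^4a\ln(m)/m\le\gamma\le2^{-a}/(8C)$. Then $\ell_2$ requires
$$\Omega_\beta\left(\min\left\{\frac{m\gamma^{1/a}}{C\ln m},\ \left(\frac{m\gamma}{\ln m}\right)^{a}\right\}\right)$$
labels at ratio $\beta$ and level $\gamma$.

Our upper bounds have the same form as the guarantee of MARMANN.

**Theorem 7 (Upper bounds).** There is a universal $C$ such that, in each case below, some active learner outputs a nearest-neighbor rule $\hat h$ and a number $\hat G$ with the following properties. With probability at least $1-1/m$,
$$\mathrm{err}(\hat h,\mathcal D)\le\hat G\le C\,G_\beta(S),\tag{1}$$
and the number of requested labels is:

1. $\tilde O(1/\hat G+m\hat G)$ in any metric space, if $\beta<1/2$;
2. $\tilde O(1/\hat G+\lambda m\hat G)$ for doubling constant $\lambda$, if $\beta<1$;
3. $\tilde O(1/\hat G+(m\hat G)^{a_+(\beta)})$ in Hilbert space, if $\beta<1$.

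In item 3, the hidden constant and power of $\ln m$ depend only on $\beta$.

Items 1 and 2 adapt the method of KSU, and we include them to show that Theorem 4 is tight. Item 3 needs a new argument.

Let $e(\mathcal X,\beta)$ be the infimum of all $e\ge0$ for which some learner, with probability at least $3/4$, satisfies (1) for some constant $C$ using $\tilde O(1/\hat G+(m\hat G)^e)$ labels.

**Corollary 8.** For $\beta<1/2$, every metric space has $e(\mathcal X,\beta)\le1$. For $\beta\ge1/2$, we have $e(\ell_\infty,\beta)=\infty$. In Hilbert space, $a_-(\beta)\le e(\ell_2,\beta)\le a_+(\beta)$. In particular,
$$e(\ell_2,\beta)=\begin{cases}1,&\beta^2<1/2,\\2,&1/2\le\beta^2<5/9,\end{cases}$$
and as $\beta\to1$,
$$\frac{1/8-o(1)}{(1-\beta)^2}\le e(\ell_2,\beta)\le\frac{1/2+o(1)}{(1-\beta)^2}.$$

**Proof.** The upper bounds follow from Theorem 7. Run a learner with exponent $e$ on the distribution of Definition 3. With probability at least $1/2$, it meets its label bound, has $\gamma/64\le\hat G\le C\gamma$, and requests at least $q$ labels. Hence $q=\tilde O(1/\gamma+(m\gamma)^e)$.

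Every finite metric space embeds isometrically in $\ell_\infty$. So Theorem 4, with $\lambda=m$ and $\gamma=m^{-1+1/(e+2)}$, rules out every finite $e$ there.

For $\ell_2$, let $a=a_-(\beta)$ and $\gamma=m^{-a/(a+1)+\eta}$. Theorem 6 gives $q=\tilde\Omega(m^{a/(a+1)+\eta/a})$. If $e<a$, this is a contradiction for small $\eta>0$.

Finally, $\xi_{j+1}^2=\xi_j^2+2+\xi_j^{-2}$ implies $\xi_j^2\sim2j$, so $J(z)\sim z^2/2$. ∎

## 4. A General Lower Bound

A *$\beta$-block* is a finite metric space, split into a set $L$ of leaves and a set $H$ of hubs, in which distinct leaves are at distance at least $1$. For $T\subseteq L$, let $Z_T$ be the set of hubs at distance less than $1$ from $T$. For each $T$, the block also specifies a subset $P_T$ of $(L\cup H)\setminus Z_T$ that covers this set at radius $\beta$. Define
$$\mathrm{cost}(T):=|Z_T|+|P_T|.$$
Since $\beta<1$, a leaf of $T$ can be covered only by itself. Thus $\mathrm{cost}(T)\ge|T|$.

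**Lemma 9.** Consider a $\beta$-block with $K$ leaves. Let $T$ contain each leaf independently with probability $\theta\in[8C\gamma,1/2]$. Suppose that, for some $W$,
$$\theta K\ge1,\qquad \mathbb E\,\mathrm{cost}(T)\le W,\qquad |H|\le\max(K,W),\qquad m\gamma\ge3072\,W\ln m.$$
Let $M=\lfloor m\gamma/(64W\ln m)\rfloor$. Suppose that $\mathcal X$ contains $M$ copies of the block and a point $x_0$, with these $M+1$ sets at mutual distance at least $1$. Then $\mathcal X$ requires
$$\frac{m\gamma K}{256\,W\ln m}$$
labels at ratio $\beta$ and level $\gamma$.

**Proof.** We have $M\ge48$ and $\gamma\le1/16$. Also $K\le W/\theta$, because $\mathrm{cost}(T)\ge|T|$. Hence the total numbers of leaves and of hubs are each at most $m/(512\ln m)$.

**(i) The distribution.** Give $x_0$ mass $\gamma/32$ and a fair random label. Give each hub mass $2\ln(m)/m$ and label $0$. Divide the remaining mass, which is at least $1/2$, equally among the $MK$ leaves. Draw $T$ independently in each copy, and label a leaf $1$ exactly when it belongs to $T$. The Bayes error is $\gamma/64$, and the marginal does not depend on the sets $T$.

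**(ii) The benchmark.** Every leaf and hub has mass at least $2\ln(m)/m$. So all of them occur in $S$, except with probability at most $1/m$.

Let $Z$ consist of the sample points at $x_0$ or in one of the sets $Z_T$. Let $P$ be the union of the sets $P_T$, with each point taken once. If all leaves and hubs occur, then $(1,Z,P)$ is a $\beta$-witness. Moreover,
$$\mathbb E\big[|Z|+|P|\ln m\big]\le\frac{m\gamma}{32}+2MW\ln m\le\frac{m\gamma}{16}.$$
By Markov's inequality, $|Z|+|P|\ln m\le m\gamma$ except with probability at most $1/16$.

**(iii) The learner.** If the learner is about to exceed $MK/2$ requests, stop it and output an arbitrary classifier. Condition on the unlabeled sample, the learner's randomness, and the answers it received.

At least $MK/2$ leaves were never queried, and their labels remain independent Bernoulli$(\theta)$ variables. Since $\theta\le1/2$, each is misclassified independently with probability at least $\theta$. The expected number of mistakes is at least $\theta MK/2\ge24$. By the Chernoff bound, there are more than $\theta MK/4$ mistakes, except with probability at most $\exp(-3)$. Each leaf has mass at least $1/(2MK)$, so the error then exceeds $\theta/8\ge C\gamma$.

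The three failure probabilities sum to less than $1/4$. By averaging, the same holds for some fixed choice of the sets $T$. Finally, $MK/2\ge m\gamma K/(256W\ln m)$. ∎

## 5. Lower Bound Constructions

By Lemma 9, it remains to find blocks in which $K/W$ is large.

### 5.1 Tree Blocks

Take the complete $B$-ary tree of depth $a$, with $B\ge2$. Suppose that each non-root node $v$ is assigned a distinct point $c_v$, so that:

- **(T1)** $\rho(c_u,c_v)\le\beta$ whenever $u$ is a descendant of $v$;
- **(T2)** $\rho(c_u,c_x)\ge1$ whenever $x$ is a leaf and $u$ is neither $x$ nor an ancestor of $x$.

The points of the internal nodes serve as hubs.

**Lemma 10.** These points form a $\beta$-block with $K=B^a$ leaves and at most $K$ hubs. For $\theta=B^{-a}$, it satisfies $\mathbb E\,\mathrm{cost}(T)\le aB$.

**Proof.** Mark the root and all proper ancestors of leaves in $T$. By (T1) and (T2), $Z_T$ consists of the marked non-root nodes. Let $P_T$ consist of the unmarked children of marked nodes. Every unmarked node is equal to or descends from one of these, so (T1) gives the required cover.

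Thus $\mathrm{cost}(T)$ is the number of children of marked nodes, which is at most $B(1+(a-1)|T|)$. The claim follows from $\mathbb E|T|=1$. ∎

### 5.2 Proof of Theorem 4

Take $B=2$ and
$$a=\left\lfloor\log_2\min\{\lambda/6,\ 1/(8C\gamma)\}\right\rfloor\ge1.$$
Put two distinct nodes at distance $1/2$ if one is an ancestor of the other, and at distance $1$ otherwise. This is a metric, and it satisfies (T1) and (T2) for every $\beta\ge1/2$.

Number the copies $1,\dots,M$, and regard $\{x_0\}$ as copy $0$. Put points of distinct copies $i,j$ at distance $|i-j|$. Each copy has diameter at most $1$, so the triangle inequality still holds.

A ball of radius $R<2$ meets at most three copies, and so contains at most $6\cdot2^a\le\lambda$ points. A ball of radius $R\ge2$ meets at most $2\lfloor R\rfloor+1$ consecutive copies. Any $2\lfloor R/2\rfloor+1$ consecutive copies fit in a ball of radius $R/2$, so three such balls suffice. The doubling constant is therefore at most $\lambda$.

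Apply Lemmas 9 and 10 with $\theta=2^{-a}\ge8C\gamma$ and $W=2a\le3\ln m$. The required number of labels is
$$\frac{m\gamma\,2^a}{512\,a\ln m}=\Omega\left(\frac{\min\{\lambda m\gamma,\ m/C\}}{\ln^2m}\right).\qquad∎$$

We can now justify the claim of Section 1.2. Take $\gamma=m^{-1/2}$, $\lambda=m$ and confidence parameter $1/10$. Build nets greedily, scanning shallower nodes first.

On the event in step (ii) of Lemma 9, the $3/4$-net of the sample has at most $2M+1$ points, and at most $m\gamma$ deletions give margin $3/4$. Hence $G_{\min}=O(\gamma)$, with a constant independent of $C$. Since the Bayes error is $\gamma/64$, Theorem 4 of KSU would give error $O(\gamma)$ from $\tilde O(\sqrt m)$ labels. This contradicts our bound for a large constant $C$ and large $m$.

The same greedy procedure, applied to $S\setminus Z$, selects exactly $P$. So passive compression to a net does attain error $O(\gamma)$ in this example.

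### 5.3 Proof of Theorem 5

**(i) The block.** Let $V=\mathbb F_2^d$ and $n=2^w$, with $w\ge1$ chosen below. The leaves are the $K=n^d$ linear maps $f:V\to\mathbb F_2^w$. The hubs are the linear maps $h:U\to\mathbb F_2^w$, where $U$ is one of the $\ell=2^d-1$ subspaces of $V$ of codimension one. There are $\ell n^{d-1}$ hubs.

Fix orthonormal vectors $\mathbf e_{v,y}$, for $v\in V$ and $y\in\mathbb F_2^w$. Represent a map $f$ with domain $D_f$ by the point
$$\phi(f)=2^{-d/2}\sum_{v\in D_f}\mathbf e_{v,f(v)}.$$
Then
$$\|\phi(f)-\phi(f')\|^2=2^{-d}\Big(|D_f\triangle D_{f'}|+2\,\big|\{v\in D_f\cap D_{f'}:f(v)\ne f'(v)\}\big|\Big).$$
Distinct linear maps on the same subspace disagree on at least half of it. The squared distances are therefore as follows.

| Pair | Squared distance |
|---|---|
| Two leaves | at least $1$ |
| A leaf and one of its $\ell$ restrictions | exactly $1/2$ |
| A leaf and any other hub | at least $1$ |
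| Two hubs | at least $1/2$ |

Thus $Z_T$ is the set of restrictions of members of $T$. Call a leaf *exposed* if all its restrictions lie in $Z_T$. Let $P_T$ consist of the hubs outside $Z_T$ and the exposed leaves. This defines a $\beta$-block for every $\beta\in[1/\sqrt2,1)$. By the table, $P_T$ is in fact a $(1/\sqrt2)$-net of the undeleted points.

**(ii) The cost.** Fix a leaf $f$. Each of its restrictions extends to $n-1$ other leaves. These $\ell$ sets of leaves are pairwise disjoint, because two distinct subspaces of codimension one span $V$. If $f\notin T$ is exposed, then $T$ meets all $\ell$ sets. By independence,
$$\mathbb P[f\text{ is exposed}]\le\theta+(n\theta)^\ell.$$
For $\theta=n^{-1-1/\ell}$, the right side is at most $2/n$. Each hub contributes exactly one to the cost, so
$$\mathbb E\,\mathrm{cost}(T)\le(\ell+2)n^{d-1}=:W.$$
We also have $|H|\le W$, $\theta\le1/2$ and $\theta K\ge1$.

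**(iii) The parameters.** Let $n$ be the largest power of two not exceeding
$$\min\left\{(8C\gamma)^{-(1-2^{-d})},\ \left(\frac{m\gamma}{3072(2^d+1)\ln m}\right)^{1/(d-1)}\right\}.$$
The assumptions on $\gamma$ give $n\ge2$. The first term ensures $\theta\ge8C\gamma$, and the second ensures $m\gamma\ge3072W\ln m$.

Place translates of the block, and the point $x_0$, far apart in $\ell_2$. By Lemma 9, the required number of labels is
$$\frac{m\gamma\,n}{256(2^d+1)\ln m}.$$
Since $n$ is at least half of the minimum above, the theorem follows. ∎

### 5.4 Proof of Theorem 6

We realize a tree block of depth $a=a_-(\beta)$ in $\ell_2$, for any $B$. Fix orthonormal vectors $\mathbf e_v$, one for each non-root node. If $a=1$, take $c_v=\mathbf e_v$. Assume from now on that $a\ge2$.

Let $g=1-\beta^2$. For $1\le j\le a-1$, define
$$s_j=g\,\xi_{j+1}/2,\qquad r_j=1-s_j.$$
Then $r_1=\beta^2$ and $s_{j+1}=s_j+g^2/(4s_j)$. Since $g\xi_a\le1$, we also have $s_j\le1/2\le r_j$.

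We define the points $c_v$ together with auxiliary centers $o_v$. Here $p$ denotes the parent of $v$.

- If $v$ has depth $1$, let $c_v=o_v=\mathbf e_v$.
- If $v$ is internal and has depth $j+1\ge2$, let
$$o_v=o_p+\frac{g}{2\sqrt{s_j}}\,\mathbf e_v,\qquad c_v=o_p+\sqrt{s_j}\,\mathbf e_v.$$
- If $v$ is a leaf, let $c_v=o_p+\sqrt{r_{a-1}}\,\mathbf e_v$.

In the second case, $\|o_v-o_p\|^2=r_j-r_{j+1}$ and
$$\|c_v-o_v\|^2=s_j-g+\frac{g^2}{4s_j}=\beta^2-r_{j+1}.$$
So every internal node $v$ of depth $j\ge1$ has $\|c_v-o_v\|^2=\beta^2-r_j$.

Let $u$ be a proper descendant of such a node $v$. The vector $c_u-o_v$ uses only the coordinates of nodes below $v$ on the path to $u$. If $u$ is a leaf, its squared norm telescopes to $r_j$. If $u$ is internal and its parent has depth $i\ge j$, its squared norm is $r_j-r_i+s_i$. In both cases,
$$s_j\le\|c_u-o_v\|^2\le r_j.$$
By orthogonality, $\|c_u-c_v\|^2\le r_j+(\beta^2-r_j)=\beta^2$. This proves (T1).

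For (T2), let $v$ be the lowest common ancestor of the leaf $x$ and the node $u$. Then $x$ and $u$ lie in the subtrees of different children of $v$. If $v$ is the root, their squared distance is at least $2$. If $v$ has depth $j\ge1$, orthogonality gives $\|c_x-c_u\|^2\ge r_j+s_j=1$.

Now choose
$$B=\left\lfloor\min\left\{(8C\gamma)^{-1/a},\ \frac{m\gamma}{3072\,a\ln m}\right\}\right\rfloor\ge2.$$
Lemmas 9 and 10 apply to distant translates of the block, with $W=aB$. They give the lower bound $m\gamma B^{a-1}/(256a\ln m)$, which proves the theorem. ∎

## 6. Partitioning at a Given Scale

We turn to the upper bounds. In this section the sample lies in a Hilbert space, $g=1-\beta^2$, and distances are rescaled so that $t=1$. Call a set *$r$-small* if there is a point $o$ with $\|x-o\|^2\le r$ for all $x$ in the set. For $r<0$, only the empty set is $r$-small.

**Lemma 11.** Let $A$ be $r$-small with center $o$, where $0\le r\le\beta^2$. Put $u=(1+\beta^2)/2-r$ and $r'=r-g^2/(16u)$.

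1. If $\|c-o\|^2\ge u$, then $\{x\in A:\|x-c\|\le\beta\}$ is $r'$-small.
2. If $\|c-o\|^2\le u$, then $\{x\in A:\|x-c\|\ge1\}$ is $r'$-small.
3. If $r<1/2$ and $c\in A$, then $\{x\in A:\|x-c\|\ge1\}$ is $(r-(1-2r)^2/2)$-small.

**Proof.** For real $\mu$, let $o_\mu=o+\mu(c-o)$. Expanding the squares gives
$$\|x-o_\mu\|^2=(1-\mu)\|x-o\|^2+\mu\|x-c\|^2-\mu(1-\mu)\|c-o\|^2.$$
Let $\mu=g/(4u)$, which lies in $(0,1/2]$ because $u\ge g/2$. In the first case,
$$\|x-o_\mu\|^2\le(1-\mu)r+\mu\beta^2-\mu(1-\mu)u=r-\mu g/2+\mu^2u=r'.$$
In the second case,
$$\|x-o_{-\mu}\|^2\le(1+\mu)r-\mu+\mu(1+\mu)u=r-\mu g/2+\mu^2u=r'.$$
In the third case, take $\eta=1-2r$. Then
$$\|x-o_{-\eta}\|^2\le(1+\eta)r-\eta+\eta(1+\eta)r=r-\eta^2(1-r)\le r-\eta^2/2.\qquad∎$$

Define the *impurity* of a partition of $S$ as the number of mistakes made by giving each cell its most frequent label.

**Lemma 12.** Let $b\ge1$ be an integer, and suppose that the sample is covered by $2b$ balls of radius $\beta$. Without using labels, one can partition it into at most $b^{a_+(\beta)}(\ln m)^{O_\beta(1)}$ cells with the following property. If $S$ has a $\beta$-witness $(1,Z,P)$ with $|Z|,|P|\le b$, then the impurity is at most $2b$.

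**Proof.** Given such a witness, call a cell $R$ *good* if all points of $R\setminus Z$ have the same label, or if at least half of $R$ lies in $Z$. A good cell contributes at most $2|R\cap Z|$ to the impurity. We construct cells that are good for every such witness.

Let $a=a_+(\beta)$, and set
$$u_j=g\,\xi_{j+1}/4,\qquad r_j=(1+\beta^2)/2-u_j.$$
Then $r_1=\beta^2$ and $r_{j+1}=r_j-g^2/(16u_j)$. Since $\xi_{a+1}>2\beta^2/g$, we have $r_a<1/2$. Begin by splitting the sample into at most $2b$ pieces that are $r_1$-small.

**(i) Coarse levels.** Let $A$ be an $r_j$-small piece with center $o$, where $j<a$. Call a point $c$ of the whole sample *inner* if $\|c-o\|^2\le u_j$, and *outer* otherwise. Select $b+1$ inner points, or all of them if there are at most $b$. Process $A$ as follows.

- For each selected point, split off the remaining points at distance at least $1$ from it.
- While points remain and some outer point has at least a $1/(2b)$ fraction of them within distance $\beta$, split those points off.
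- Declare the remainder $R$ a cell, if it is nonempty.

At most $b+2+2b\ln m$ pieces are split off. By Lemma 11, each is $r_{j+1}$-small, and we process it recursively.

We claim that $R$ is good. If some selected point is outside $Z$, then every point of $R\setminus Z$ is at distance less than $1$ from it and shares its label.

Otherwise all selected points lie in $Z$. There are then at most $b$ of them, so they include every inner point. Consequently every point of $P$ is outer, and covers fewer than $|R|/(2b)$ points of $R$. As $P$ covers $R\setminus Z$, we get $|R\setminus Z|<|R|/2$.

**(ii) Fine levels.** Let $A$ be an $r$-small piece with $r\le r_a$. While some remaining point is at distance at least $1$ from at least a quarter of the remaining points, split those points off. Declare the remainder $R$ a cell.

At most $1+4\ln m$ pieces are split off. By Lemma 11, each is $(r-\Delta)$-small, where $\Delta=(1-2r_a)^2/2>0$. The recursion on these pieces therefore ends after $O_\beta(1)$ levels.

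For any two points of $R$, more than half of $R$ is at distance less than $1$ from both. If less than half of $R$ lies in $Z$, then any two points of $R\setminus Z$ have such a common neighbor outside $Z$, and so have the same label. Thus $R$ is good.

There are at most $2b$ initial pieces, $a-1$ levels with branching $O(b\ln m)$, and $O_\beta(1)$ levels with branching $O(\ln m)$. This gives the stated number of cells. ∎

## 7. Model Selection

The learner knows neither the scale nor the size of the best witness. We handle the scale with a short list of partitions, and the size by doubling.

### 7.1 Listing the Scales

Let $F(b)$ denote $b$, $\lambda b$ and $b^{a_+(\beta)}$ in the three cases of Theorem 7, respectively.

**Lemma 13.** For each integer $b\ge1$, one can construct from the unlabeled sample a nonempty list of partitions, with $\tilde O(F(b))$ cells each. The list has one member in cases 1 and 2, and $O_\beta(1)$ members in case 3. If $S$ has a $\beta$-witness with $|Z|,|P|\le b$, then some partition in the list has impurity at most $2b$.

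**Proof.** Let $R_b$ be the least radius at which $2b$ balls centered at sample points cover the sample. Let $\Pi_b$ be a partition into subsets of these balls. If $(t,Z,P)$ is a witness as in the statement, then $P\cup Z$ covers the sample at radius $\beta t$, so $R_b\le\beta t$. Any partition whose cells have diameter less than $t$ has impurity at most $|Z|$.

In case 1, use $\Pi_b$, whose cells have diameter at most $2\beta t<t$. In case 2, divide each cell of $\Pi_b$ into at most $\lambda$ cells of diameter at most $R_b<t$.

In case 3, include $\Pi_b$ in the list, which suffices if $t>2R_b$. Otherwise $0<R_b<t\le2R_b$. Since $J$ is a right-continuous step function, we can fix $\beta'\in(\beta,1)$ with $a_+(\beta')=a_+(\beta)$. Consider the scales
$$t_i=R_b(\beta'/\beta)^i\le2R_b,\qquad i=0,1,2,\dots$$
There are $O_\beta(1)$ of them. For each one with $\beta't_i\ge R_b$, add the partition of Lemma 12 at scale $t_i$ and ratio $\beta'$.

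The largest $t_i\le t$ satisfies $\beta't_i\ge\beta t\ge R_b$. Hence its partition is in the list, and $(t_i,Z,P)$ is a $\beta'$-witness. Lemma 12 completes the proof. ∎

### 7.2 Proof of Theorem 7

We use the estimator EstBer of KSU (Theorem 10, with budget parameter $52$). Its guarantee implies the following. Suppose we are given $\tau\in(0,1]$ and independent Bernoulli$(p)$ draws, and let $\psi=\max(p,\tau)$. One can compute $v\in[\tau,1]$ such that, with probability at least $1-\delta$, we have $\psi/2\le v\le2\psi$ and only $O(\psi^{-1}\ln(2/(\delta\psi)))$ draws are used.

**The learner.** Start with $b=\lceil\ln m\rceil$, and double $b$ after each round. In a round, do the following for each partition of Lemma 13.

1. Request the labels of $Q$ independent uniform points in each cell. Assign the most frequent answer to the whole cell, obtaining a labeling $\hat y$ of the sample.
2. Among the nearest-neighbor rules on at most $b/\ln m$ relabeled sample points, choose a rule $h$ with the fewest disagreements with $\hat y$.
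3. Using uniform draws from $S$, compute an estimate $v(h)$ of $\psi(h):=\max(\mathrm{err}(h,S),b/m)$.

At the end of the round, let $\hat v$ be the smallest estimate obtained in any round so far. If $\hat v\le26b/m$, output the corresponding rule $\hat h$ and $\hat G=4c_0\hat v$.

**(i) The good event.** Since $\hat v\le1$, there are $O(\ln m)$ rounds, and $b\le m$ throughout. If a label occupies at least $2/3$ of a cell, Hoeffding's inequality shows that step 1 finds it except with probability $\exp(-Q/18)$. Take $Q$ and $\ln(1/\delta)$ to be sufficiently large multiples of $\ln m$. With probability at least $1-1/m$, all such labels are found, all estimates succeed, and the conclusion of Theorem 2 holds. Assume this event.

As in Theorem 9 of KSU, the number of mistakes of $\hat y$ is then at most three times the impurity. Indeed, a cell either receives its most frequent label or contributes at least a third of its size to the impurity.

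**(ii) Error.** Consider a round with $b\ge mG_\beta(S)$. The optimal witness has $|Z|\le b$ and $|P|\le b/\ln m$. By Lemma 13, one of the labelings $\hat y$ makes at most $6b$ mistakes.

The rule on $P$ is eligible in step 2, and disagrees with this $\hat y$ on at most $7b$ points. The chosen rule therefore makes at most $13b$ mistakes on $S$. Its estimate is at most $26b/m$, so the learner stops.

Since $mG_\beta(S)\ge\ln m$, the final value $\hat b$ of $b$ is at most $2mG_\beta(S)$. By Theorem 2,
$$\mathrm{err}(\hat h,\mathcal D)\le2c_0\psi(\hat h)\le4c_0\hat v=\hat G\le104\,c_0\hat b/m\le208\,c_0G_\beta(S).$$

**(iii) Labels.** If $\hat h$ was found in the last round, then $\hat v\ge\hat b/m$. If it was found earlier, the preceding stopping test failed, so $\hat v>13\hat b/m$. In both cases $\hat b\le m\hat G$. Step 1 therefore uses $\tilde O(F(m\hat G))$ labels in total.

Every tested rule has $\psi(h)\ge v(h)/2\ge\hat v/2$. So step 3 uses $\tilde O(1/\hat G)$ labels in total. ∎

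## 8. Discussion

The passive compression bound holds with the same constant at every ratio $\beta<1$. Its label cost for an active learner changes abruptly, at $1/2$ in general metric spaces and at $1/\sqrt2$ in Hilbert space. In particular, MARMANN's halving of the scale cannot be avoided without using more geometry than the triangle inequality.

Our lower bounds concern well-chosen prototypes, and do not apply to a benchmark that charges for the largest possible net. The prototypes form nets in Theorems 4 and 5. In Theorem 6 they are only guaranteed to form covers, which is all the passive bound needs. The learner of Theorem 7 uses exhaustive search, and we make no claim about its running time.

Two quantitative questions remain in Hilbert space. The first is the exact value of $e(\ell_2,\beta)$ for $\beta^2\ge5/9$. The second concerns $\beta=1/\sqrt2$ and error levels $m^{-\kappa}$ with fixed $0<\kappa\le1/2$. Theorem 7 gives no savings there. Theorem 5 limits the savings to a factor $m^{\exp(-\Omega(1/\kappa))}$, and we do not know whether any polynomial saving is possible.
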